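\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Problem}{Problem}
\newtheorem{Remark}{Remark}
\newtheorem{Example}{Example}
\newtheorem{Definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{A Sharp Coupling Constant for Fixed-Time Convergence in Bilinearly Coupled Two-Sided PL Min-Max Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Normalized saddle-point dynamics are known to converge in fixed time under the two-sided Polyak-{\L}ojasiewicz (PL) inequality with moduli $\mu_1,\mu_2$, provided that the mixed derivative is bounded by some $c<\frac12\min\{\mu_1,\mu_2\}$. This study determines how far the factor $\frac12$ can be raised for bilinearly coupled objectives, which include all polynomials with bounded mixed derivative. The answer is $3\sqrt3$. For such objectives, fixed-time convergence holds whenever $c<c_*=\sqrt{27\mu_1\mu_2}$, in every dimension, for every timescale ratio $\tau$, and without Lipschitz gradients. When $\frac13\le\tau\mu_2/\mu_1\le3$, this is sharp: for every $c>c_*$, an explicit polynomial in eight variables has a periodic orbit, and a smooth objective makes the fixed-time dynamics escape to infinity in finite time. In the same range of ratios, the worst-case settling time is $\Theta(1/(c_*-c))$ as $c$ increases to $c_*$.
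\end{abstract}

\section{Introduction}
This paper concerns continuous-time methods for the problem
\begin{equation}\label{eq:minmax}
\min_{x\in\R^n}\max_{y\in\R^m}F(x,y),
\end{equation}
when $F$ need not be convex or concave in either variable. The basic method is the saddle-point dynamics (SPD), in which $x$ descends and $y$ ascends along the gradient. For strongly convex--strongly concave $F$, the SPD converges however strongly the two variables interact; see \cite{cherukuri} for this theory. A common relaxation is the two-sided PL inequality of \cite{yang}, which extends the PL inequality for minimization \cite{karimi}. Under this relaxation, the bound $c$ on the mixed derivative $\nabla_{x,y}F$ enters the analysis alongside the PL moduli $\mu_1,\mu_2$.

The author in \cite{doan} proves exponential convergence, for Lipschitz gradients, when the ascent is faster than the descent by the factor $10c^2/\mu_2^2$. The authors in \cite{garg} need neither timescale separation nor globally Lipschitz gradients. They show that if $c<\frac12\min\{\mu_1,\mu_2\}$, then a normalized SPD is fixed-time stable (FxTS) in the sense of \cite{polyakov}. Weak coupling also improves the rate of the discrete-time algorithm in \cite{rankawat}.

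More recently, it has become clear that some restriction is necessary. The author in \cite{mourrat} constructs a smooth two-sided PL function of two scalar variables whose SPD has periodic orbits, with an unspecified PL constant. The author in \cite{ha} shows that for nonconvex-PL problems the timescale ratio must be quadratic in the condition number, up to a constant factor. That construction adds auxiliary variables to a bilinear game in order to sustain a circular motion, and it is the closest to the examples below. To our knowledge, the value of $c$ at which convergence is lost has not been identified in these or other published works.

We identify it for bilinearly coupled objectives. We show that $c^2<27\mu_1\mu_2$ guarantees fixed-time convergence at every timescale ratio $\tau$. For $\frac13\le\tau\mu_2/\mu_1\le3$, we show by explicit examples that neither the constant $27$ nor the order of our settling-time bound can be improved. For polynomial objectives, the admissible coupling in \cite{garg} therefore grows by a factor of $6\sqrt3\approx10.4$, and by no more.

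The analysis in \cite{garg} uses the duality gap as a Lyapunov function. We instead compare the state with its own past and future, using multipliers of Zames--Falb and Popov type \cite{zames,megretski} and the homotopy argument of \cite{megretski}. Such tools were applied to convex optimization in \cite{lessard}. The new steps are to derive multipliers from the PL inequality, and to find an optimal pair in closed form. That pair turns out to consist of Schoenberg's cubic exponential splines \cite{schoenberg}.

\section{Problem Formulation and Preliminaries}
\noindent\textbf{Notation}: We write $|\cdot|$ and $\ip{\cdot}{\cdot}$ for the Euclidean norm and inner product, $\|\cdot\|$ for the operator norm, and $z=(x,y)$. The plane $\R^2$ is identified with $\mathbb C$, so that $\ip pq=\re(\bar pq)$. For a signal $u$, $\|u\|_{H^1}^2=\|u\|_{L^2}^2+\|\dot u\|_{L^2}^2$, and $\hat u(\omega)=(2\pi)^{-1/2}\int u(t)e^{-i\omega t}dt$.

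For a timescale ratio $\tau>0$, the \emph{nominal SPD} is
\begin{equation}\label{eq:spd}
\dot x=-\nabla_xF(x,y),\qquad \dot y=\tau\nabla_yF(x,y),
\end{equation}
and the \emph{FxTS-SPD} is
\begin{equation}\label{eq:fx}
\begin{bmatrix}\dot x\\ \dot y\end{bmatrix}
=\phi(|\nabla F|)\begin{bmatrix}-\nabla_xF\\ \tau\nabla_yF\end{bmatrix},
\qquad \phi(r)=c_1r^{-a}+c_2r^{b},
\end{equation}
where $c_1,c_2,b>0$ and $0<a<1$. The right-hand side is set to zero where $\nabla F=0$, which makes it continuous. The dynamics in \cite{garg} correspond to $\tau=1$, $a=\frac{p_1-2}{p_1-1}$ and $b=\frac{2-p_2}{p_2-1}$. Solutions are maximal and are not assumed to be unique.

The letters $C$ and $\kappa$ denote positive constants that may change from line to line. They depend only on $\mu_1,\mu_2,\tau$ and, in statements about \eqref{eq:fx}, on $c_1,c_2,a,b$.

\begin{Definition}[\cite{yang}]
A function $F\in C^1(\R^n\times\R^m,\R)$ satisfies the two-sided PL inequality with moduli $\mu_1,\mu_2>0$ if, for all $(x,y)$,
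\[
|\nabla_xF(x,y)|^2\ge2\mu_1\big(F(x,y)-\inf F(\cdot,y)\big),\qquad
|\nabla_yF(x,y)|^2\ge2\mu_2\big(\sup F(x,\cdot)-F(x,y)\big).
\]
\end{Definition}
For such a function, the stationary points are exactly the global saddle points.

\begin{Definition}
The class $\mathcal B(\mu_1,\mu_2,c)$ consists of the functions
\begin{equation}\label{eq:bil}
F(x,y)=f_1(x)+x^\intercal By-f_2(y),\qquad f_1,f_2\in C^1,\quad\|B\|\le c,
\end{equation}
in any dimensions $n,m$, that satisfy the two-sided PL inequality with moduli $\mu_1,\mu_2$.
\end{Definition}

\begin{Example}[\textbf{Polynomials}]\label{ex:poly}
If $F$ is a polynomial and $\|\nabla_{x,y}F\|\le c$ everywhere, then each entry of $\nabla_{x,y}F$ is a bounded polynomial, hence constant. Thus $F$ has the form \eqref{eq:bil}. This covers the robust least squares objective and the quartic example in \cite{garg}.
\end{Example}

\begin{Problem}
Find the supremum of the values of $c$ such that, for every $\tau>0$ and every $F\in\mathcal B(\mu_1,\mu_2,c)$, the dynamics \eqref{eq:fx} solve \eqref{eq:minmax} in fixed time.
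\end{Problem}

By the singular value decomposition, we may choose orthonormal coordinates $x=(u_1,w_1)$ and $y=(u_2,w_2)$ in which $x^\intercal By=u_1^\intercal\Lambda u_2$, with $\Lambda$ diagonal and positive definite. The opponent can then add an arbitrary linear function of $u_j$ to $f_j$, and the PL inequality must survive every such addition. The next lemma describes what this requires.

\begin{Lemma}\label{lem:tilt}
The function \eqref{eq:bil} satisfies the two-sided PL inequality if and only if, for $(f,\mu)=(f_1,\mu_1)$ and $(f_2,\mu_2)$ and all $(u,w)$, $(u',w')$,
\begin{equation}\label{eq:tilt}
f(u',w')\ge f(u,w)+\ip{\nabla_uf(u,w)}{u'-u}+\frac\mu2|u'-u|^2-\frac1{2\mu}|\nabla_wf(u,w)|^2.
\end{equation}
In that case $F$ has a saddle point.
\end{Lemma}
\noindent See Appendix \ref{app:tilt} for the proof. If there are no uncoupled variables $w$, then \eqref{eq:tilt} is strong convexity. Any failure of convergence is therefore caused by the uncoupled variables.

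\section{Main results}
Throughout, let
\[
c_*=\sqrt{27\mu_1\mu_2}.
\]
We first treat the nominal SPD, then the FxTS-SPD, and then state the matching lower bounds.

\begin{Theorem}\label{thm:nom}
Let $\tau>0$, $0<\eps\le1$ and $F\in\mathcal B(\mu_1,\mu_2,(1-\eps)c_*)$. Let $(x^*,y^*)$ be any saddle point and put $E(x,y)=F(x,y^*)-F(x^*,y)$. Then every solution of \eqref{eq:spd} exists for all $t\ge0$, converges to a saddle point, and satisfies
\begin{equation}\label{eq:length}
\int_t^\infty|\dot z(s)|\,ds\le C\eps^{-3/2}e^{-\kappa\eps t}\sqrt{E(z(0))},\qquad t\ge0.
\end{equation}
\end{Theorem}

All the proofs use the following normalization. The substitution $y=\sqrt\tau\,\tilde y$ makes the timescale ratio $1$ and replaces $(\mu_1,\mu_2,c)$ by $(\mu_1,\tau\mu_2,\sqrt\tau c)$. Multiplying $F$ by a positive constant rescales time in \eqref{eq:spd}. Neither operation changes $c/c_*$. In \eqref{eq:fx}, they alter the speed factor $\phi$ only within constant multiples, which does not affect our arguments. We may thus assume that
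\begin{equation}\label{eq:norm}
\tau=1,\qquad \mu_j=\frac1{2\eta_j},\qquad \eta_1\eta_2=3,\qquad c_*=\frac32.
\end{equation}

Let $\nu_j$ be the probability measure on the set $2\arctan\eta_j+2\pi\mathbb Z$ that gives each point $s$ a mass proportional to $s^{-4}$. Define
\[
S_j(\omega)=\int e^{i\omega s}\,d\nu_j(s),\qquad M_j=i\omega+2\mu_j(1-S_j),\qquad
A_j=\re\big[(\mu_j-i\omega)M_j\big],\qquad \Gamma=M_2-\overline{M_1}.
\]
The constant $27$ comes from the following inequality.

\begin{Lemma}\label{lem:freq}
Under \eqref{eq:norm}, $A_j\ge\kappa\omega^2$ and $c_*|\Gamma|\le2\sqrt{A_1A_2}$ for all $\omega\in\R$.
\end{Lemma}
\noindent See Appendix \ref{app:freq} for the proof.

\begin{proof}[Proof of Theorem \ref{thm:nom}]
Move $(x^*,y^*)$ to the origin, absorb the resulting linear terms in $f_1,f_2$, and subtract constants. Then $f_j(0)=0$, $\nabla f_j(0)=0$ and $E=f_1+f_2$. Put $u=(u_1,u_2)$, $w=(w_1,w_2)$ and $\mu=\min\{\mu_1,\mu_2\}$. By \eqref{eq:tilt} and the PL inequalities,
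\begin{equation}\label{eq:E}
E\ge\tfrac\mu2|u|^2,\qquad|\nabla E|^2\ge2\mu E,\qquad|\nabla F|^2\ge2\mu E.
\end{equation}
The last bound uses $E(x,y)\le\sup F(x,\cdot)-\inf F(\cdot,y)$.

Let $Ju=(-\Lambda u_2,\Lambda u_1)$. For $\theta\in[0,1]$ and $d\in L^2(0,\infty)$, consider
\begin{equation}\label{eq:theta}
\dot u=-\nabla_uE+\theta Ju+d,\qquad\dot w=-\nabla_wE.
\end{equation}
The nominal SPD is the case $\theta=1$, $d=0$. Write $E(t)=E(z(t))$. Since $2\dot E=|\nabla E+\dot z|^2-|\nabla E|^2-|\dot z|^2$, we have
\begin{equation}\label{eq:energy}
\dot E+\mu E+\tfrac12|\dot z|^2\le\tfrac12|\theta Ju+d|^2\le CE+|d|^2.
\end{equation}
Hence $E$ and $\int|\dot z|^2$ are bounded on bounded intervals. Solutions, which exist locally by Carath\'eodory's theorem, therefore extend to $[0,\infty)$.

\emph{Step 1: estimates for solutions with $u\in L^2$.}
For such a solution, \eqref{eq:energy} and \eqref{eq:theta} give $E\in L^1$ and $\dot z,\nabla E\in L^2$. Thus $\dot E\in L^1$ and $E(t)\to0$. Along the solution, set
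\[
\varphi_j=f_j-\tfrac{\mu_j}2|u_j|^2\in[0,E],\qquad q_j=\nabla_uf_j-\mu_ju_j .
\]
Then $\dot\varphi_j=\ip{q_j}{\dot u_j}-|\dot w_j|^2$, so
\begin{equation}\label{eq:w}
\int_0^\infty|\dot w_j|^2=\varphi_j(0)+\int_0^\infty\ip{q_j}{\dot u_j}.
\end{equation}
Extend $u_j$ and $\varphi_j$ to $t<0$ as $\max\{1+t,0\}$ times their values at $0$, so that $u\in H^1(\R)$. For $t\ge0$ and $t'\in\R$,
\begin{equation}\label{eq:two}
\ip{q_j(t)}{u_j(t')-u_j(t)}\le\varphi_j(t')-\varphi_j(t)+\eta_j|\dot w_j(t)|^2.
\end{equation}
For $t'\ge0$ and for $t'\le-1$ this is \eqref{eq:tilt}, with the origin as comparison point in the second case. For $-1<t'<0$ it is a convex combination of the cases $t'=-1$ and $t'=0$.

Put $t'=t+s$ in \eqref{eq:two}, integrate over $t\ge0$, and average over $s$ with respect to $\nu_j$. Using \eqref{eq:w} and $\int_0^\infty(\varphi_j(t+s)-\varphi_j(t))\,dt\le\varphi_j(0)/2$, we get
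\[
\int_0^\infty\ip{q_j}{\mathcal M_ju_j}\ge-CE(0),\qquad
\mathcal M_ju_j:=\dot u_j+2\mu_j\Big(u_j-\int u_j(\cdot+s)\,d\nu_j(s)\Big).
\]
In the same way, $t'=-1$ gives $\int_0^\infty\ip{q_j}{u_j+\eta_j\dot u_j}\ge-CE(0)$. Hence, for $0<\delta\le1$,
\begin{equation}\label{eq:iqc}
\int_0^\infty\ip qg\ge-CE(0),\qquad g_j:=\mathcal M_ju_j+\delta(u_j+\eta_j\dot u_j).
\end{equation}

Define $\ell_j=\dot u_j+\mu_ju_j-\theta(Ju)_j$ on all of $\R$. By \eqref{eq:theta}, $\ell=d-q$ for $t>0$. By Plancherel's theorem, $\int_\R\ip\ell g=\int_\R(Q_0+\delta Q_1)\,d\omega$, where
\begin{align*}
Q_0&=A_1|\hat u_1|^2+A_2|\hat u_2|^2-\theta\re\big(\Gamma\,\hat u_1^*\Lambda\hat u_2\big),\\
Q_1&=\textstyle\sum_j(\mu_j+\eta_j\omega^2)|\hat u_j|^2-\theta\re\big(i\omega(\eta_1+\eta_2)\,\hat u_1^*\Lambda\hat u_2\big).
\end{align*}
Lemma \ref{lem:freq} and $\|\Lambda\|\le(1-\eps)c_*$ give $Q_0\ge\eps\sum_jA_j|\hat u_j|^2\ge\kappa\eps\omega^2|\hat u|^2$. Also $Q_1\ge(\mu/2-C\omega^2)|\hat u|^2$. Take $\delta$ to be a small constant multiple of $\eps$. Together with \eqref{eq:iqc}, this yields
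\begin{equation}\label{eq:master}
\kappa\eps\|u\|_{H^1}^2\le\int_\R\ip\ell g\le CE(0)+\int_{-1}^0\ip\ell g+\int_0^\infty\ip dg .
\end{equation}
On $(-1,0)$ we have $|\ell|\le C\sqrt{E(0)}$, and $\|g\|_{L^2}\le C\|u\|_{H^1}$. Therefore
\begin{equation}\label{eq:gain}
\|u\|_{H^1}\le C_1\eps^{-1}\big(\sqrt{E(0)}+\|d\|_{L^2}\big),
\end{equation}
with $C_1$ independent of $\theta$.

For $d=0$ we need a finer consequence of \eqref{eq:master}. Bound $\int_{-1}^0\ip\ell g$ by $CE(0)+\int_{-1}^0|g|^2$, and apply Jensen's inequality to the average in $\mathcal M_j$. Since $\nu_j([s,s+1])\le C(1+s)^{-4}$ for $s\ge0$, we obtain
\begin{equation}\label{eq:fine}
\eps\int_0^\infty|u|^2\le C\Big(E(0)+\int_0^\infty\frac{E(s)}{(1+s)^4}\,ds\Big).
\end{equation}

\emph{Step 2: every solution has $u\in L^2$.}
Call $\theta$ good if this holds for every solution of \eqref{eq:theta} and every $d\in L^2$. By \eqref{eq:energy}, $\theta=0$ is good. Let $\theta$ be good and let $\theta'\in[0,1]$ satisfy $|\theta'-\theta|\le\eps/(2C_1c_*)$. Take a solution for $(\theta',d)$ and a time $T$. On $[0,T]$, it solves \eqref{eq:theta} with parameter $\theta$ and input $(d+(\theta'-\theta)Ju)\mathbf 1_{[0,T]}$. Continue it beyond $T$ as a solution of the latter system. Then \eqref{eq:gain} applies and gives
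\[
\|u\|_{L^2(0,T)}\le C_1\eps^{-1}\big(\sqrt{E(0)}+\|d\|_{L^2}\big)+\tfrac12\|u\|_{L^2(0,T)}.
\]
As $T$ is arbitrary, $\theta'$ is good. After finitely many such steps, $\theta=1$ is good.

\emph{Step 3: decay.}
Let $\theta=1$, $d=0$ and $W(t)=\int_t^\infty E$. Integrating \eqref{eq:energy} gives
\begin{equation}\label{eq:tail}
\mu W(t)+\tfrac12\int_t^\infty|\dot z|^2\le E(t)+C\int_t^\infty|u|^2 .
\end{equation}
By \eqref{eq:gain}, $W(0)\le C\eps^{-2}E(0)$. By \eqref{eq:fine}, applied from time $t$ on,
\begin{equation}\label{eq:W}
\eps W(t)\le C\Big(E(t)+\int_0^\infty\frac{E(t+s)}{(1+s)^4}\,ds\Big).
\end{equation}
We now argue as in Datko's theorem \cite{datko}. Integrating \eqref{eq:W} gives $\eps\int_t^\infty W\le CW(t)$. Since $W$ is nonincreasing,
\begin{equation}\label{eq:half}
W(t+T_h)\le\tfrac12W(t)\quad\text{for all }t\ge0,\qquad T_h=C/\eps .
\end{equation}
By \eqref{eq:energy}, there is a constant $C_0>0$ with
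\begin{equation}\label{eq:grow}
E(t+s)\le e^{C_0s}E(t),\qquad s\ge0.
\end{equation}
Thus $E(t+1)\le CW(t)$, and \eqref{eq:tail} gives $\int_{t+1}^\infty|\dot z|^2\le CW(t)$. Apply H\"older's inequality on consecutive intervals of length $T_h$. For fixed $0<\alpha\le1$,
\begin{equation}\label{eq:holder}
\int_{t+1}^\infty|\dot z|^\alpha\le\sum_{k\ge0}T_h^{1-\alpha/2}\big(C2^{-k}W(t)\big)^{\alpha/2}\le C_\alpha\,\eps^{-1}\big(\eps W(t)\big)^{\alpha/2}.
\end{equation}
Also $\int_0^1|\dot z|^2\le CE(0)$ by \eqref{eq:energy} and \eqref{eq:grow}. The case $\alpha=1$, together with \eqref{eq:half} and the bound on $W(0)$, proves \eqref{eq:length}. So $z(t)$ converges. Its limit is an equilibrium, and hence a saddle point.
\end{proof}

\begin{Theorem}\label{thm:fx}
Let $\tau>0$, $0<\eps\le1$ and $F\in\mathcal B(\mu_1,\mu_2,(1-\eps)c_*)$. Then every saddle point is Lyapunov stable for \eqref{eq:fx}. Every solution of \eqref{eq:fx}, from any initial condition, reaches a saddle point by the time $C/\eps$ and remains there.
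\end{Theorem}
\noindent See Appendix \ref{app:fx} for the proof. Scaling $c_1$ and $c_2$ by a common factor turns this bound into any prescribed time.

\begin{Theorem}\label{thm:low}
Suppose that $\frac13\le\tau\mu_2/\mu_1\le3$. The following hold with $n=m=4$, and in each case $F$ has a unique saddle point.
\begin{enumerate}
\item[(a)] For every $c>c_*$, there is a polynomial $F\in\mathcal B(\mu_1,\mu_2,c)$ of degree at most $16$ for which \eqref{eq:spd} and \eqref{eq:fx} have a nonconstant periodic solution.
\item[(b)] For every $c>c_*$, there is a $C^\infty$ function $F\in\mathcal B(\mu_1,\mu_2,c)$ for which a solution of \eqref{eq:fx} escapes to infinity in finite time.
\item[(c)] For every $0<\eps\le\frac18$, there is a $C^\infty$ function $F\in\mathcal B(\mu_1,\mu_2,(1-\eps)c_*)$ for which a solution of \eqref{eq:fx} needs time at least $\kappa/\eps$ to reach the saddle point.
\end{enumerate}
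\end{Theorem}
\noindent The functions are constructed in Section \ref{sec:cases}. The choice $\tau=\mu_1/\mu_2$ shows that the answer to Problem 1 is $c_*$ for all $\mu_1,\mu_2$. Example \ref{ex:poly} and the case $\mu_1=\mu_2$ give the following consequence for the setting of \cite{garg}.

\begin{Corollary}
Let $\tau=1$. For two-sided PL polynomials with $\|\nabla_{x,y}F\|\le c$, the condition $c<3\sqrt3\min\{\mu_1,\mu_2\}$ guarantees that \eqref{eq:fx} converges in fixed time. No larger constant has this property.
\end{Corollary}

\begin{Remark}\label{rem:scope}
Theorems \ref{thm:nom} and \ref{thm:fx} require bilinear coupling. For general coupling with bounded mixed derivative, Theorem \ref{thm:low} shows only that the best constant is at most $3\sqrt3$. For a fixed ratio $\tau\mu_2/\mu_1$ outside $[\frac13,3]$, we prove that $c<c_*$ is sufficient but do not claim that it is necessary. We also do not decide whether all solutions converge when $c=c_*$.
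\end{Remark}

\section{Case studies}\label{sec:cases}
We now prove Theorem \ref{thm:low} with two families of examples whose trajectories are known exactly. Both use functions on $\mathbb C^2$ of the form
\begin{equation}\label{eq:f}
f(u,w)=\tfrac12\Pi(|u|^2)+\tfrac K2|w-R(u)|^2,\qquad\Pi(0)=0,\quad R(0)=0 .
\end{equation}
For large $K$, the variable $w$ is dragged along by $R(u)$. This acts on $u$ as a friction that depends on the direction of motion, and it can deflect a rotation outward.

\begin{Lemma}\label{lem:f}
Let $\Pi$ and $R$ be $C^1$, let $\Pi$ be convex on $[0,\infty)$, and let $0<\mu'<K$. If
\[
\Pi'(|u|^2)\ge\mu'+\frac{\mu'K}{K-\mu'}\|DR(u)\|^2\quad\text{for all }u,
\]
then \eqref{eq:f} satisfies \eqref{eq:tilt} with modulus $\mu'$.
\end{Lemma}
\begin{proof}
Let $p=\nabla_wf=K(w-R(u))$ and $\Delta=u'-u$, and evaluate $\Pi,\Pi'$ at $|u|^2$. Then $\nabla_uf=\Pi'u-DR(u)^\intercal p$. By convexity, $f(u',w')\ge\frac12\Pi+\Pi'\ip u\Delta+\frac12\Pi'|\Delta|^2$. So the left side of \eqref{eq:tilt} exceeds the right side by at least
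\[
\tfrac12(\Pi'-\mu')|\Delta|^2+\ip p{DR(u)\Delta}+\tfrac12\big(\tfrac1{\mu'}-\tfrac1K\big)|p|^2,
\]
which is nonnegative by the hypothesis.
\end{proof}

Assume \eqref{eq:norm}. The condition on the ratio becomes $\eta_1,\eta_2\in[1,3]$. For $\eta=\eta_j$, define
\begin{equation}\label{eq:Z}
\gamma=\frac{\eta^2-1}{\eta^2+1}\in\big[0,\tfrac45\big],\qquad\xi=i-\eta,\qquad
Z_j=\frac\eta2+i+\gamma\xi=\frac{\eta(3+i\eta)}{2(1-i\eta)} .
\end{equation}
Since $3+i\eta_1=i\eta_1(1-i\eta_2)$, and symmetrically, we have $Z_1Z_2=-9/4$. Suppose that for a common $\lambda\in\mathbb C$, each $f_j$ has the form \eqref{eq:f} and admits a curve $(u,w)$ with
\begin{equation}\label{eq:real}
u(t)=e^{\lambda t},\qquad\dot u+\nabla_uf_j=Z_ju,\qquad\dot w+\nabla_wf_j=0 .
\end{equation}
Put $\beta=-\frac23Z_1$, so that $\beta Z_2=\frac32$, and let
\begin{equation}\label{eq:Fex}
F(x,y)=f_1(x)+\tfrac32\ip{u_1}{u_2}-|\beta|^2f_2(y/\beta).
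\end{equation}
The function $|\beta|^2f_2(y/\beta)$ has gradient $\beta\nabla f_2(y/\beta)$ and satisfies \eqref{eq:tilt} with the same modulus as $f_2$. The first curve, together with $\beta$ times the second, therefore solves \eqref{eq:spd}. When Lemma \ref{lem:f} applies, the origin is a saddle point and $E$ is positive definite, so by \eqref{eq:E} there is no other saddle point. It remains to construct $f_j$. We drop the index $j$ and write $\mu=1/(2\eta)$.

\subsection{A polynomial with a periodic orbit}
Let $\lambda=i$, $s=|u|^2$ and $X=7(s-1)$. Define
\begin{gather*}
R(u)=\varrho\,u^6\Big(|u|^2+\frac{\bar\xi/\xi-7}6\Big),\qquad4\varrho^2=(\eta^2-1)\Big(1+\frac{36}{K^2}\Big),\\
\Pi'(s)=\mu\Big(1+\frac{\eta^2-1}2P(s)\Big),\qquad P(s)=s^5(1+2\gamma X+X^2)+s^7 .
\end{gather*}
Then $f$ is a real polynomial of degree at most $16$. We have
\[
P'(s)=s^4\big[\tfrac{50}7X^2+(12\gamma+16)X+12+14\gamma\big].
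\]
The bracket has discriminant $4(36\gamma^2-4\gamma-\frac{152}7)$, which is negative on $[0,\frac45]$. So $\Pi$ is convex. Next,
\[
DR(u)h=\varrho u^5(X+\bar\xi/\xi)\,h+\varrho u^7\,\bar h .
\]
As $\re(\bar\xi/\xi)=\gamma$, this gives $\|DR(u)\|^2\le2\varrho^2P(s)$. Hence Lemma \ref{lem:f} applies with
\begin{equation}\label{eq:muK}
\frac1{\mu'}=\frac1K+\frac1\mu\Big(1+\frac{36}{K^2}\Big),
\end{equation}
and $\mu'\to\mu$ as $K\to\infty$.

Take $u=e^{it}$ and $w=\frac K{K+6i}R(u)$. Then $\dot w=6iw=-\nabla_wf$. The function $f$ is invariant under $(u,w)\mapsto(e^{it}u,e^{6it}w)$, so it suffices to check the remaining equation of \eqref{eq:real} at $t=0$. There $DR(1)h=\frac{2\varrho}\xi\ip\xi h$ and $\dot w=\frac K{K+6i}\frac{2\varrho}\xi$. Since $P(1)=2$,
\[
\nabla_uf=\Pi'(1)+DR(1)^\intercal\dot w=\frac\eta2+\frac{4\varrho^2}{1+\eta^2}\,\frac{K^2}{K^2+36}\,\xi=\frac\eta2+\gamma\xi=Z-i,
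\]
as required. Given $c>c_*$, choose $K$ so that $\mu_j'\ge\mu_jc_*/c$ for both $j$, and multiply \eqref{eq:Fex} by $c/c_*$. The result lies in $\mathcal B(\mu_1,\mu_2,c)$ and has a periodic orbit of \eqref{eq:spd}, which is also an orbit of \eqref{eq:fx}. This proves Theorem \ref{thm:low}(a).

For instance, take $\eta_1=\eta_2=\sqrt3$ and $K=1000$. By \eqref{eq:muK}, the coupling in \eqref{eq:Fex} is less than $5.198$ times the common PL modulus. Theorem \ref{thm:fx} guarantees convergence at $5.196$ times the modulus.

\subsection{Finite-time escape and slow convergence}
Let $\lambda=\sigma+i$ with $|\sigma|\le\frac14$, so that $\ip\xi\lambda=1-\eta\sigma>0$. Fix a smooth function $\chi$ with $0\le\chi(r)\le r$ that vanishes near $0$ and equals $r$ for $r\ge\frac13$. For a large integer $N$, take
\[
K=N^2,\qquad\Pi(s)=ks,\qquad R(re^{i\psi})=\frac\varrho N\chi(r)\,e^{iN(\psi-\eta\ln r)},
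\]
where $k>0$ and $\varrho\ge0$ are chosen below. Then $f\in C^\infty$, and
\[
\sup_u\|DR(u)\|\le\varrho\big(\sqrt{1+\eta^2}+N^{-1}\sup|\chi'|\big),\qquad DR(1)h=\varrho\big(i\ip\xi h+N^{-1}\re h\big).
\]
Put $\lambda_N=\sigma+iN(1-\eta\sigma)$, $u=e^{\lambda t}$ and $w=\frac K{K+\lambda_N}R(u)$. As long as $|u|>\frac13$, we have $R(u)=R(1)e^{\lambda_Nt}$, and so $\dot w=-\nabla_wf$. In this region the similarity $(u,w)\mapsto(e^{\lambda t}u,e^{\lambda_Nt}w)$, of ratio $e^{\sigma t}$, multiplies $f$ by $e^{2\sigma t}$. It is again enough to check \eqref{eq:real} at $t=0$, where
\[
\nabla_uf=k+DR(1)^\intercal\Big(\frac K{K+\lambda_N}DR(1)\lambda\Big)=k+\varrho^2\xi_N .
\]
Here $\xi_N$ does not depend on $k$ or $\varrho$, and $\xi_N\to(1-\eta\sigma)\xi$ as $N\to\infty$. For large $N$, we solve $\lambda+k+\varrho^2\xi_N=Z$ exactly: the imaginary part determines $\varrho^2=\gamma/\im\xi_N\ge0$, and the real part determines $k$. By \eqref{eq:Z}, $\varrho^2\to\gamma/(1-\eta\sigma)$ and $k\to\eta/2-\sigma$. Thus, for large $N$, Lemma \ref{lem:f} applies with any prescribed modulus below
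\[
\mu(\sigma)=\frac{\eta/2-\sigma}{1+(\eta^2-1)/(1-\eta\sigma)}=\mu\,\frac{(\eta-2\sigma)(1-\eta\sigma)}{\eta-\sigma}.
\]
Note that $\mu(0)=\mu$, and that $\mu(\sigma)>(1+|\sigma|)\mu$ for $\sigma<0$.

For Theorem \ref{thm:low}(b), choose $\sigma>0$ so small that $\mu_j(\sigma)>\mu_jc_*/c$ for both $j$, and multiply \eqref{eq:Fex} by $c/c_*$. Along the resulting solution of \eqref{eq:spd}, both $|z|$ and $|\nabla F|=|\dot z|$ grow exponentially. The FxTS-SPD traverses this unbounded curve in the time $\int_0^\infty dt/\phi(|\dot z|)\le C\int_0^\infty|\dot z|^{-b}dt<\infty$.

For Theorem \ref{thm:low}(c), choose $\sigma=-2\eps$ and the moduli $(1+2\eps)\mu_j\ge\mu_j/(1-\eps)$, and multiply \eqref{eq:Fex} by $1-\eps$. The result lies in $\mathcal B(\mu_1,\mu_2,(1-\eps)c_*)$. For $0\le t\le1/(2\eps)$, the solution of \eqref{eq:spd} has $\frac13<e^{-1}\le|u_1|\le1$. The bound on $DR$ gives $\kappa\le|\dot z|\le C$ on this interval, uniformly in $\eps$ once $N$ is large. So $\phi\le C$ there, and the FxTS-SPD spends a time at least $\kappa/\eps$ on this arc. This completes the proof of Theorem \ref{thm:low}. \hfill$\square$

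\section{Conclusions}
For bilinearly coupled two-sided PL problems, we showed that $\sqrt{27\mu_1\mu_2}$ is the exact threshold on the coupling for fixed-time convergence at all timescale ratios. It is also the threshold at each single ratio with $\frac13\le\tau\mu_2/\mu_1\le3$. In that range, the worst-case settling time is inversely proportional, up to constants, to the distance from the threshold, and periodic orbits and finite-time escape occur immediately above it. The exact constant for nonlinear coupling is not determined here.

\appendices

\section{Proof of Lemma \ref{lem:tilt}}\label{app:tilt}
\begin{proof}
Since $\Lambda$ is invertible, the two-sided PL inequality says that for each of the two pairs $(f,\mu)$, all vectors $v$, and all $(u,w)$, $(u',w')$,
\[
f(u',w')\ge f(u,w)+\ip v{u'-u}-\frac1{2\mu}\big(|\nabla_uf(u,w)-v|^2+|\nabla_wf(u,w)|^2\big).
\]
The right side is largest at $v=\nabla_uf(u,w)+\mu(u'-u)$, where it equals the right side of \eqref{eq:tilt}. This proves the equivalence.

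Taking $u'=u$ shows that $f(u,\cdot)$ is bounded below and satisfies the PL inequality. It attains its infimum $f^0(u)$ by the standard argument \cite{karimi}. Indeed, along a gradient-flow curve $f-f^0$ decays exponentially, and while it is positive, $\frac d{dt}\sqrt{f-f^0}\le-\sqrt{\mu/2}\,|\dot w|$. So the curve has finite length and converges to a minimizer.

Applying \eqref{eq:tilt} at a minimizing $w$ shows that $f^0-\frac\mu2|\cdot|^2$ has a supporting hyperplane at every point. So $f^0$ is strongly convex, and $f_1^0(u_1)+u_1^\intercal\Lambda u_2-f_2^0(u_2)$ has a saddle point. Adjoining minimizing $w_1,w_2$ gives a saddle point of $F$.
\end{proof}

\section{Proof of Lemma \ref{lem:freq}}\label{app:freq}
\begin{proof}
The functions $A_j$ and $|\Gamma|$ are even and vanish at $0$, so let $\omega>0$. Put $\Sigma=\eta_1+\eta_2$, $\vartheta_j=2\arctan\eta_j$ and $\zeta_j=e^{i\vartheta_j}=\frac{1+i\eta_j}{1-i\eta_j}$. We omit the index in formulas that hold for both values of $j$.

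\emph{Step 1: a formula for $M$.}
Let $L$ be the piecewise linear interpolant of the values $L(l)=\zeta^l$, $l\in\mathbb Z$. The function $e^{-i\vartheta\omega}L(\omega)$ has period $1$, and its $l$-th Fourier coefficient is $(2-2\cos\vartheta)/(\vartheta+2\pi l)^2$. By the definition of $\nu$, it follows that
\[
S''=-m_2L,\qquad S(0)=1,\qquad S'(0)=im_1,
\]
where $m_1,m_2$ are the first two moments of $\nu$. Moreover $S(\omega+1)=\zeta S(\omega)$. The conditions $S'(1)=\zeta S'(0)$ and $S(1)=\zeta$ read
\[
im_1(\zeta-1)=-\tfrac12m_2(1+\zeta),\qquad(\zeta-1)\big(1+\tfrac16m_2\big)=im_1-\tfrac12m_2 .
\]
Using $\zeta-1=2i\eta(1+i\eta)/(1+\eta^2)$ and $3+\eta^2=\eta\Sigma$, we find $m_1=6/\Sigma$ and $m_2=12\eta/\Sigma$. For $\omega\le2$ put $h=\max\{\omega-1,0\}$, so that $L=1+(\zeta-1)\omega+(\zeta-1)^2h$. Integrating twice gives
\begin{equation}\label{eq:M}
\Sigma M=i\omega\Big(\eta-\frac3\eta\Big)+6\omega^2+2(\zeta-1)\omega^3+2(\zeta-1)^2h^3 .
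\end{equation}

\emph{Step 2: the range $0<\omega\le42/25$.}
From \eqref{eq:M},
\[
\Sigma A=\frac{\eta\omega^2}{1+\eta^2}\Big[\eta^2+1-2\omega+4\omega^2-\frac{4h^3}{\omega^2}\cdot\frac{1+(4\omega-1)\eta^2}{1+\eta^2}\Big].
\]
When $h>0$, the last fraction is at most $4\omega-1$. Hence
\begin{equation}\label{eq:A}
\Sigma A\ge\frac{\eta\omega^2(\eta^2+k)}{1+\eta^2},\qquad k:=1-2\omega+4\omega^2-\frac{4(4\omega-1)h^3}{\omega^2}.
\end{equation}
Let $Y=\omega^3-2h^3$. Expanding both sides verifies the identity
\begin{equation}\label{eq:k}
k-\frac{3Y^2}{\omega^4}=(\omega-1)^2\Big(1-\frac{6h^2}{\omega^2}\Big)\Big(1+\frac{2h^2}{\omega^2}\Big).
\end{equation}
This is nonnegative, because $h/\omega\le17/42<1/\sqrt6$. In particular $k\ge0$.

Put $G=(1+i\eta_1)(1-i\eta_2)=4+i(\eta_1-\eta_2)$. Since $(\eta_1^2+k)(\eta_2^2+k)=(k-3)^2+k\Sigma^2$, \eqref{eq:A} and \eqref{eq:k} give
\[
A_1A_2\ge\frac{3\omega^4k}{|G|^2}\ge\frac{9Y^2}{|G|^2}.
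\]
In $\Gamma$, the terms of \eqref{eq:M} of degree one and two cancel. Also $\zeta_2-\bar\zeta_1=2i\Sigma/G$ and $\zeta_2+\bar\zeta_1=-4/G$. Therefore
\[
\Gamma=\frac{4i}G\Big(Y-\frac{4h^3}G\Big),\qquad
\Big|Y-\frac{4h^3}G\Big|^2=Y^2-\frac{16h^3(2Y-h^3)}{|G|^2}\le Y^2,
\]
where the last step uses $h\le\omega/2$. Thus $\frac32|\Gamma|\le6Y/|G|\le2\sqrt{A_1A_2}$.

\emph{Step 3: the range $\omega\ge42/25$.}
Here we use only $|S|\le1$. Let $N=i\omega+\mu(1-S)$. Direct expansion gives
\begin{equation}\label{eq:N}
A=|N|^2+\mu^2(1-|S|^2)\ge|N|^2,\qquad
\frac{i\omega}2\Gamma=\mu_1\mu_2(1-\overline{S_1})(1-S_2)-\overline{N_1}N_2 .
\end{equation}
If $S\ne1$, then $\im\frac N{1-S}=\omega\re\frac1{1-S}\ge\frac\omega2$. So $|1-S|\le2|N|/\omega$ in all cases. With $\mu_1\mu_2=\frac1{12}$, we get
\[
|\Gamma|\le2\Big(\frac1\omega+\frac1{3\omega^3}\Big)\sqrt{A_1A_2}.
\]
The factor in parentheses is decreasing and equals $0.6655\ldots<\frac23$ at $\omega=42/25$. This proves the bound on $\Gamma$.

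Finally, $A\ge\kappa\omega^2$ holds for $\omega\le1$ by \eqref{eq:A}, since $k\ge\frac34$ there. It holds for $\omega\ge1$ by \eqref{eq:N}, since $|N|\ge\sqrt{\omega^2+\mu^2}-\mu$.
\end{proof}

\section{Proof of Theorem \ref{thm:fx}}\label{app:fx}
\begin{proof}
We keep the notation of the proof of Theorem \ref{thm:nom}. We first show that every solution of \eqref{eq:spd} satisfies
\begin{equation}\label{eq:clock}
\int_0^\infty\min\{|\dot z|^a,|\dot z|^{-b}\}\,dt\le C/\eps .
\end{equation}
Let $t_0$ be the first time at which $\eps W\le2$. The integrand is at most $1$, so by \eqref{eq:holder} with $\alpha=a$, the interval $[t_0,\infty)$ contributes at most $C/\eps$.

The remaining times lie in the intervals $I_k=\{t:2^k<\eps W(t)\le2^{k+1}\}$, $k\ge1$. Each has length at most $T_h$, by \eqref{eq:half}. For $t\in I_k$, split the integral in \eqref{eq:W} at $s_k=k\ln2/(2C_0)$ and use \eqref{eq:grow} on the first part. This gives
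\[
2^k\le C_2\big(2^{k/2}E(t)+Y_k(t)\big),\qquad Y_k(t):=\int_{s_k}^\infty\frac{E(t+s)}{(1+s)^4}\,ds .
\]
Now $\int_{I_k}Y_k\le Ck^{-3}W(\inf I_k)\le Ck^{-3}2^k/\eps$. By Markov's inequality, $C_2Y_k\le2^{k-1}$ on $I_k$ outside a set of measure at most $Ck^{-3}/\eps$. Outside that set, \eqref{eq:E} gives $|\dot z|^2\ge2\mu E\ge\kappa2^{k/2}$. So $I_k$ contributes at most $C\eps^{-1}(k^{-3}+2^{-bk/4})$. Summing over $k$ proves \eqref{eq:clock}.

Let $\tilde z$ solve \eqref{eq:fx} from a nonstationary point. Let $[0,T_1)$ be the largest interval on which it exists and $\nabla F(\tilde z)\ne0$. In the time variable $t=\int\phi(|\nabla F(\tilde z)|)$, this arc is an initial piece of a solution $z$ of \eqref{eq:spd}, along which $|\nabla F|=|\dot z|$. Since $1/\phi(r)\le C\min\{r^a,r^{-b}\}$, \eqref{eq:clock} gives $T_1\le C/\eps$. By \eqref{eq:length}, the length of the arc is at most
\begin{equation}\label{eq:arc}
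C\eps^{-3/2}\sqrt{E(\tilde z(0))}.
\end{equation}
So $\tilde z$ has a limit at $T_1$. By Peano's theorem and the maximality of $T_1$, this limit is stationary, and hence a saddle point.

Suppose that a solution is at a saddle point $z^*$ at a time $T_2$ and is nonstationary on $(T_2,T_3)$. Center $E$ at $z^*$, and apply \eqref{eq:arc} with initial times decreasing to $T_2$. Since $E$ is continuous and $E(z^*)=0$, the solution has zero length on $(T_2,T_3)$, a contradiction. So solutions never leave a saddle point. The bound \eqref{eq:arc}, with $E$ centered at $z^*$, also shows that $z^*$ is Lyapunov stable.
\end{proof}

\end{document}
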